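\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\textup{\sf T}}
\newcommand{\one}{\bm{1}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\renewcommand{\S}{\bm{S}}
\renewcommand{\a}{\bm{a}}
\newcommand{\e}{\bm{e}}
\newcommand{\f}{\bm{f}}
\newcommand{\h}{\bm{h}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\s}{\bm{s}}
\renewcommand{\u}{\bm{u}}
\renewcommand{\v}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Learning Nonlinear Mixtures:\\ Identifiability from a Single Curve}
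\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A post-nonlinear mixture is a linear mixture in which each channel passes through its own unknown invertible distortion. For dependent sources, existing identifiability theorems require the sources to fill an open part of the probability simplex, or at least to have many locally free components. This work shows that no such freedom is needed. For $r\ge4$ sources and analytic distortions, \emph{every connected latent set of full rank} is identified exactly, up to a linear map, by finitely many sufficiently diverse channels. For twice continuously differentiable distortions, one piecewise smooth curve of full rank is enough. With $M$ random channels, the failure probability is exponentially small in $M$. The guarantee of volume minimization therefore survives unknown distortions on all these sets. The theorem is false for $r=3$, where a parabola defeats any number of channels. We also show that $O(r)$ random channels suffice for two-component mixtures, and that $r$ channels suffice for a random source trajectory observed for a finite time.
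\end{abstract}

\section{Introduction}

In hyperspectral unmixing, topic mining and many related tasks, a data vector is modeled as a convex combination of $r$ unknown basis vectors. Identifiability of this linear mixture model (LMM) asks little of the latent weights. They only have to be \emph{sufficiently scattered} \cite{fu2015}, which is a property of their convex hull. The weights may be sparse, or even deterministic functions of each other.

Much more is asked once each channel is distorted by an unknown function. The classical theory of such post-nonlinear mixtures assumes independent sources \cite{taleb,achard}. Yang, Fu, Sidiropoulos and Huang \cite{yang} replaced independence by the simplex structure. They showed that a sum-to-one functional equation removes the distortions, under a convexity assumption, if the weights fill the interior of the simplex. Lyu and Fu removed the convexity assumption \cite{lyu2021}. They later allowed some fully dependent components \cite{lyu2022}, provided that $n$ components remain locally free, where $n(n+1)/2$ is at least the number of channels. To our knowledge, this is the weakest general condition on the sources so far. It still forces the latent set to have dimension at least of order $\sqrt r$.

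Latent sets are often far thinner. A source that changes over time traces a curve. The abundances in an image lie on a surface. If no sample contains more than two materials, the weights lie on edges of the simplex. This raises a basic question: \emph{for which latent sets can unknown distortions be removed?}

The existing proofs differentiate in several directions at one point, and no local argument of this kind can work on a curve. Near a typical point of a curve every channel is monotone, so suitable distortions turn that piece into a straight segment. Information arises only when a channel shows the same reading at two distant points, and each such coincidence constrains just one of the $r-1$ latent coordinates.

Some special curves have been studied. Geometric separation methods use the boundary of a parallelogram \cite{babaie} or zones with a single active source \cite{puigt}. Paneah \cite{paneah} and Shalit \cite{shalit} showed that Cauchy-type equations can be determined by their restrictions to particular curves. We borrow from this literature, and from the theory of iterative functional equations \cite{kuczma}, the idea of differentiating along a curve and examining the largest derivative. Here, however, the curve is arbitrary and the coefficients of the equation are unknown. We control them through the orderings of the readings. Orderings were used earlier to fit factor models \cite{kruskal} and to infer latent dimension \cite{wu}.

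\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Identifiability on general latent sets.} For $r\ge4$, finitely many diverse channels identify every latent set that contains a piecewise smooth curve of full rank. For analytic distortions, they identify every connected set of full rank, and every full-rank distribution that puts no mass on planes (Theorem~\ref{thm:main}). No bound on the strength of the distortions is assumed.
\item \textbf{Limits of identifiability.} The requirement $r\ge4$ is necessary, connectedness cannot simply be omitted, and the exponential form of the failure probability is optimal (Proposition~\ref{prop:sharp}).
\item \textbf{Few channels.} In general the number of channels depends on the latent set. For two-component mixtures it has the optimal order $r$ (Theorem~\ref{thm:sparse}). For sufficiently rich random trajectories it is exactly $r$ (Theorem~\ref{thm:time}).
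\end{enumerate}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\e_l$ for a coordinate vector, and $\Delta_r=\{\s\in\R^r:\s\ge\bm0,\ \one^\T\s=1\}$. An \emph{arc} is the image of a compact interval under a $C^2$ map with nowhere vanishing derivative. A \emph{plane} is a two-dimensional affine subspace. Two lines are \emph{skew} if no plane contains both. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}

The LMM reads $\bm X=\A\S$, where $\A\in\R^{M\times r}$ and the columns of $\S\in\R^{r\times N}$ lie in $\Delta_r$. We will use the following result about it.

\begin{Def}[Sufficiently scattered]
The matrix $\S$ is sufficiently scattered (SS) if $\mathrm{cone}(\S)$ contains $\{\x:\one^\T\x\ge\sqrt{r-1}\|\x\|_2\}$, and the only orthogonal matrices $\bm Q$ with $\mathrm{cone}(\S)\subseteq\mathrm{cone}(\bm Q)$ are permutations.
\end{Def}

Volume minimization (VolMin) minimizes $\det(\B^\T\B)$ over all factorizations $\bm X=\B\bm H$ in which the columns of $\bm H$ lie in $\Delta_r$.

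\begin{Theorem}[\cite{fu2015}]\label{thm:volmin}
If $\mathrm{rank}(\A)=\mathrm{rank}(\S)=r$ and $\S$ is SS, then every VolMin solution equals $(\A\bm\Pi,\bm\Pi^\T\S)$ for a permutation matrix $\bm\Pi$.
\end{Theorem}

\section{The nonlinear mixture model}

\subsection{The model}

We take the model of \cite{yang} and let the latent set be arbitrary:
\begin{equation}\label{eq:model}
\x=\bm\phi(\A\s),\qquad \s\in\cS\subseteq\Delta_r .
\end{equation}
Here $\bm\phi=[\phi_1,\dots,\phi_M]^\T$ acts element-wise. Let $\bm\alpha_j^\T$ be the $j$th row of $\A$, and let $J_j=\bm\alpha_j^\T\Delta_r$. A constant row carries no information and is discarded, so each $J_j$ is an interval of positive length. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item Each $\phi_j$ is $C^2$ on $J_j$, and $\phi_j'$ does not vanish there.
\item The set $\cS$ has full rank, i.e., it spans $\R^r$.
\end{enumerate}

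An element-wise learning function $\f$ is \emph{admissible} if each $k_j=f_j\circ\phi_j$ is $C^2$ on $J_j$ with nowhere vanishing derivative. We call it \emph{analytic} if each $k_j$ is also real-analytic on a neighborhood of $J_j$. For example, the positive-weight $\tanh$ networks of \cite{yang} are always admissible, and they are analytic whenever $\bm\phi$ is. We study the criterion
\begin{equation}\label{eq:crit}
\text{find an admissible }\f\quad\text{s.t.}\quad
\dim\mathrm{aff}\{\f(\bm\phi(\A\s)):\s\in\cS\}\le r-1 .
\end{equation}
It is feasible, since $\f=\bm\phi^{-1}$ solves it. It is an affine form of the subspace criterion of \cite{lyu2022}, and for $M=r$ the sum-to-one equation of \cite{yang} implies it. We say that $\f$ \emph{linearizes} the data if
\begin{equation}\label{eq:goal}
\f(\bm\phi(\A\s))=\B\s\quad\forall\s\in\cS,\qquad
\text{for some $\B$ with }\ \mathrm{rank}\begin{bmatrix}\B\\ \one^\T\end{bmatrix}=r .
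\end{equation}

\subsection{Functional equations on curves}\label{sec:fe}

Put $d=r-1$. Choose any affine coordinates $\z\in\R^d$ on the hyperplane $\one^\T\s=1$, and regard $\cS$ and $\Delta_r$ as subsets of $\R^d$. Then $\bm\alpha_j^\T\s=\a_j^\T\z+\text{const}$, and we call $\a_j\ne\bm0$ the \emph{reduced row}. After absorbing the constant into $k_j$, the $j$th output is
\[
g_j(\z)=k_j(\a_j^\T\z).
\]
A reduced row may be multiplied by any nonzero number, since this too is absorbed into $k_j$. Let $\cW$ be the span of $g_1,\dots,g_M$ in the space of functions on $\cS$ modulo constants. The constraint in \eqref{eq:crit} says that
\begin{equation}\label{eq:dim}
\dim\cW\le d .
\end{equation}

The first step is to linearize a small subset $\cC\subseteq\cS$, called a \emph{core}. That is, we seek $\h:\cS\to\R^d$, vectors $\bm b_j$ and scalars $\beta_j$ such that
\begin{equation}\label{eq:core}
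g_j=\bm b_j^\T\h+\beta_j\ \text{ on }\cS\quad\forall j\in[M],\qquad\quad \h(\z)=\z\ \text{ on }\cC .
\end{equation}
The key lemma provides a core made of two skew arcs and $d-3$ points.

\begin{Lemma}[Skew core]\label{lem:skew}
Let $d\ge3$ and $\theta=1/10$, and let $\eta>0$ be sufficiently small in terms of $d$ only. Suppose that $\cS$ contains
\[
\cC=\Gamma_1\cup\Gamma_2\cup\{3\e_4,\dots,3\e_d\},\qquad\Gamma_m=\gam_m([-1,1]),
\]
where $\gam_1(t)$ and $\gam_2(t)$ are within $\eta$, in $C^2$ norm, of $t\e_1-\e_3$ and $t\e_2+\e_3$. Suppose that each of the $2^d$ vectors
\[
(1,\pm\theta,\pm\theta,\dots,\pm\theta)\quad\text{(type 1)},\qquad
(\pm\theta,1,\pm\theta,\dots,\pm\theta)\quad\text{(type 2)}
\]
is within $\eta$ of a reduced row. Then \eqref{eq:dim} implies \eqref{eq:core}.
\end{Lemma}

Along $\Gamma_1$, the channels of type 1 move quickly and those of type 2 move slowly. The orderings of the readings force each fast output to be a \emph{nonnegative} combination of slow outputs. A slow channel explores only a short piece of its distortion, so it is nearly linear. Hence the fast channels are at most half as nonlinear as the worst channel. Along $\Gamma_2$ the roles are exchanged, so no channel can be nonlinear at all.

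A second core handles sets that have no skew tangents.

\begin{Lemma}[Star core]\label{lem:star}
Let $d\ge2$, and suppose that $\cS$ contains $\cC=\{t\e_l:0\le t\le1,\ l\in[d]\}$. There are $2d$ nonempty open subsets of $\R^d$, depending only on $d$, with the following property. If each contains a reduced row, then \eqref{eq:dim} implies \eqref{eq:core}, and every $\bm b_j$ is a nonzero multiple of $\a_j$.
\end{Lemma}

Both lemmas are proved in the appendix.

\subsection{Nonlinear mixture model identification}

\begin{Def}[Exceptional set]
A set is exceptional if, apart from finitely many points, it lies in one plane, or in finitely many lines that are all concurrent or all parallel.
\end{Def}

\begin{Theorem}[Main result]\label{thm:main}
Let $r\ge4$, and assume (A1) and (A2). Consider either of the following settings.
\begin{enumerate}[label=(\alph*)]
\item The set $\cS$ contains a connected finite union of arcs that has full rank, or it contains two arcs with a pair of skew tangent lines.
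\item The set $\cS$ is connected, or it is not exceptional; and $\f$ is required to be analytic.
\end{enumerate}
Then there are finitely many nonempty open sets $\mathcal U_1,\dots,\mathcal U_n\subseteq(0,1)^r$, depending only on $\cS$, with the following property. If each $\mathcal U_m$ contains a row of $\A$, then for every $\bm\phi$, every solution of \eqref{eq:crit} linearizes the data.

In particular, suppose that the rows of $\A$ are drawn independently from a law whose support contains $[0,1]^r$. Then this conclusion holds with probability at least $1-ne^{-pM}$, where $p>0$ depends only on $\cS$ and the law.
\end{Theorem}

The proof is in the appendix. Setting (b) needs no regularity of $\cS$, which may be a fractal or a nowhere differentiable path. It also covers the support of any full-rank distribution that puts no mass on planes, because an exceptional set lies in finitely many planes.

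\begin{Corollary}[Nonlinear VolMin]
Suppose that the conclusion of Theorem~\ref{thm:main} holds, and let $\f$ solve \eqref{eq:crit}. If $\S$ is an SS matrix with columns in $\cS$, then VolMin applied to $\f(\bm\phi(\A\S))$, with a row of ones appended, returns $\S$ up to a row permutation.
\end{Corollary}

This follows from \eqref{eq:goal} and Theorem~\ref{thm:volmin}. VolMin also returns $\B$ up to the same permutation, so every other point of $\cS$ is found by solving a linear system.

\begin{Remark}
The theorem identifies the model itself. Suppose that the same observations can be written as $\tilde{\bm\phi}(\tilde\A\tilde\s)$ with $\tilde\s\in\Delta_{\tilde r}$ and $\tilde r\le r$. Suppose that the distortions in both models are $C^2$ diffeomorphisms of $\R$, analytic in setting (b). Then $\tilde{\bm\phi}{}^{-1}$ solves \eqref{eq:crit}, so $\tilde\A\tilde\s=\B\s$. Comparing affine dimensions gives $\tilde r=r$ and $\tilde\s=\bm T\s$ for an invertible matrix $\bm T$. As in \cite{yang}, the object recovered is $\s$, and no claim is made about $\A$.
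\end{Remark}

\subsection{Necessity of the assumptions}

\begin{Prop}\label{prop:sharp}
In each of the following cases, \eqref{eq:crit} has an analytic solution that does not linearize the data.
\begin{enumerate}[label=(\alph*)]
\item $r=3$, $\cS=\{(t^2,2t(1-t),(1-t)^2):0\le t\le1\}$, and $\A$ is any matrix with any number of rows.
\item $\cS$ consists of $r-1$ parallel segments, or of finitely many but more than $r$ points; and $\A$ avoids a set of measure zero.
\item $\cS$ is the curve $s_l(t)=\binom{r-1}{l-1}t^{l-1}(1-t)^{r-l}$, $0\le t\le 1$, and every row of $\A$ is strictly increasing.
\end{enumerate}
Moreover, if each $k_j'$ may vanish at one point, linearization fails for every $\A$ when $\cS$ is the union of the edges at a vertex of $\Delta_r$.
\end{Prop}

For independent uniform entries, case (c) has probability $(r!)^{-M}$. Thus no finite number of channels gives probability one in Theorem~\ref{thm:main}, and the decay in $M$ cannot be faster than exponential. Case (a) adapts the exceptional solutions of the equality problem for Cauchy means \cite{losonczi,lovas}.

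\subsection{Learning from samples}

Given observations $\x_1,\dots,\x_N$, let $L_N(\f)$ be the sum of the $M-r+1$ smallest eigenvalues of the sample covariance of $\f(\x_1),\dots,\f(\x_N)$.

\begin{Corollary}
Let the latent vectors be i.i.d.\ with support $\cS$, and suppose that the conclusion of Theorem~\ref{thm:main} holds. Let $\mathcal F$ be a family of admissible functions, analytic in setting (b), that is compact in the uniform norm. Almost surely, if $\f_N\in\mathcal F$ and $L_N(\f_N)\to0$, then every limit point of $(\f_N)$ linearizes the data.
\end{Corollary}

Indeed, the empirical laws converge weakly almost surely. Along a uniformly convergent subsequence, the sample covariances therefore converge to the covariance of the limit function. That covariance has rank at most $r-1$, so by continuity the limit solves \eqref{eq:crit}.

\section{Case studies with few channels}

Our proof of Theorem~\ref{thm:main} uses at least $2^{r-1}$ channels in the skew case. Two cases of practical interest need far fewer, and in both the distortions are identified too. Note that $M\ge r$ is always necessary, since otherwise \eqref{eq:crit} is void.

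\subsection{Two-component mixtures}

Suppose that the data contain all mixtures of one background material with each other material. No sample needs to contain three materials.

\begin{Theorem}\label{thm:sparse}
There are absolute constants $c,C>0$ such that the following holds. Let $r\ge3$, and let $\cS$ contain the $r-1$ edges at one vertex of $\Delta_r$. Let $\A$ have independent entries, uniform on $[0,1]$, and let $M\ge Cr$. With probability at least $1-e^{-cM}$, every solution of \eqref{eq:crit} makes every $k_j$ affine on all of $J_j$.
\end{Theorem}

\subsection{A single source trajectory}

A long trajectory can take the place of many channels.

\begin{Theorem}\label{thm:time}
Let $M\ge r\ge3$, and suppose that any $r-1$ reduced rows are linearly independent. Let $K\subset\mathrm{int}\,\Delta_r$ be compact. There is a nonempty open set $\mathcal G\subseteq C^2([0,1];\mathrm{int}\,\Delta_r)$ with the following property. If $\cS$ contains the image of a path in $\mathcal G$, then every solution of \eqref{eq:crit} makes every $k_j$ affine on $\bm\alpha_j^\T K$.
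\end{Theorem}

Consider a stationary ergodic source $\s(t)$ with $C^2$ paths, whose restriction to $[0,1]$ has full support in $C^2([0,1];\mathrm{int}\,\Delta_r)$. Almost surely, some unit window of its path lies in $\mathcal G$. The distortions are then identified on $K$ exactly, up to affine maps, after a finite observation time.

\section{Conclusion}

Removing unknown channel distortions does not require latent components that vary freely. With at least four sources and enough diverse channels, one curve of full rank suffices, and for analytic distortions any connected set of full rank does. Our results concern noiseless identifiability and do not provide an efficient solver for \eqref{eq:crit}. We leave open the case of arbitrary connected sets with $C^2$ distortions, the full classification for $r=3$, and the smallest number of channels for a given curve.

\section*{Appendix}
\section*{Some facts from geometry}

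\begin{Fact}\label{fact:orthant}
A finite set that meets every open orthant of $\R^n$ spans $\R^n$ and contains $\bm0$ in its convex hull.
\end{Fact}
\emph{Proof:} Every nonzero linear functional takes both signs on the set. So none vanishes on it, and none separates it from $\bm0$. $\blacksquare$

\begin{Fact}\label{fact:lines}
Consider finitely many arcs or connected $C^2$ submanifolds of $\R^d$. If no two of their tangent lines are skew, their union is exceptional.
\end{Fact}
\emph{Proof:} Discard the zero-dimensional manifolds. In projective space, any two tangent lines meet. If they all coincide, we are done. Otherwise take two distinct ones, which meet at $o$ and span a plane $P$. Every tangent line passes through $o$ or lies in $P$. If one of them misses $o$, then each tangent line through $o$ meets it, and so lies in $P$ too. The union then lies in $P$.

In the remaining case all tangent lines pass through $o$, which may be at infinity. Away from $o$, the projection from $o$ has zero derivative along each arc or manifold. Removing $o$ leaves finitely many connected pieces of each, and every piece lies on a line through $o$. $\blacksquare$

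\begin{Fact}\label{fact:star}
Let $d\ge3$. A connected exceptional set $E$ that affinely spans $\R^d$ contains $d$ segments with a common endpoint and linearly independent directions.
\end{Fact}
\emph{Proof:} Since $E$ has no isolated points, it lies entirely in the plane or in the lines. It cannot lie in a plane. Being connected and not collinear, it cannot lie in finitely many parallel lines. So it lies in finitely many lines through a point $o$. Let $\z\in E\setminus\{o\}$. If some $\q\in[o,\z]$ were missing from $E$, the part of $E$ on the ray beyond $\q$ would be nonempty, open and closed in $E$. Then $E$ would be collinear. Hence $[o,\z]\subseteq E$ for all $\z\in E$, and the claim follows. $\blacksquare$

We also use two published results. The ring of germs of real-analytic functions along a compact semianalytic subset of $\R^d$ is Noetherian \cite{frisch}. A compact semianalytic set is a finite union of connected analytic submanifolds (\L ojasiewicz; see \cite[Sec.~2]{bm}).

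\section*{Proofs}

\textbf{\emph{Proof of Lemma~\ref{lem:skew}:}}
Select one row near each of the $2^d$ listed vectors. In this proof, all constants depend only on $d$. The map $(z_1,z_2,z_3)\mapsto(z_2,z_1,-z_3)$, which fixes the other coordinates, exchanges the two model arcs and the two types. So every statement about type 1 has a counterpart for type 2.

For a row $i$ of type 1, we have $\a_i^\T\gam_1(t)=t\pm\theta+O(\eta)$, while $|\a_i^\T\z|\le3\theta+O(\eta)$ on the rest of $\cC$. Hence
\begin{equation}\label{eq:range}
I_i:=\a_i^\T\cC=\a_i^\T\Gamma_1
\end{equation}
is an interval of length at most 3. Define $I_j=\a_j^\T\cC$ for type 2 as well, and put
\[
\delta=\max_{j\text{ selected}}\ \max_{x\in I_j}\left|\frac{k_j''(x)}{k_j'(x)}\right|<\infty .
\]
We will show that $\delta\le\delta/2$.

\emph{Step 1: a nonnegative relation.} Fix a row $i$ of type 1. Change the signs of the rows of type 2 so that their first entries are positive. They are then indexed by $\sigma=(\sigma_2,\dots,\sigma_d)\in\{\pm1\}^{d-1}$, with
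\[
\a_\sigma=(\theta,\sigma_2,\theta\sigma_3,\dots,\theta\sigma_d)^\T+O(\eta).
\]
Change the signs of the outputs so that $k_i$ and all $k_\sigma$ are increasing. Neither change affects $\cW$ or $\delta$.

Let $\q_2=\gam_2(1)$, $\q_3=\gam_2(0)$, and $\q_l=3\e_l$ for $l\ge4$. Up to $O(\eta)$,
\[
\a_\sigma^\T(\q_l-\gam_1(t))=
\begin{cases}
\sigma_2+\theta(2\sigma_3-t),& l=2,\\
\theta(2\sigma_3-t),& l=3,\\
\theta(3\sigma_l+\sigma_3-t),& l\ge4 .
\end{cases}
\]
For $|t|\le1$, each expression has sign $\sigma_l$ and absolute value at least $\theta$. Therefore $g_\sigma(\q_l)-g_\sigma(\p)$ has sign $\sigma_l$ for every $\p\in\Gamma_1$.

By \eqref{eq:range}, there are points $\p_l\in\Gamma_1$ with $\a_i^\T\p_l=\a_i^\T\q_l$. Define the linear map
\[
\Lambda:\cW\to\R^{d-1},\qquad \Lambda g=\big(g(\q_l)-g(\p_l)\big)_{l=2}^d .
\]
Then $\Lambda g_i=\bm0$, and the vectors $\Lambda g_\sigma$ meet every open orthant. By Fact~\ref{fact:orthant}, $\Lambda$ is onto, and its kernel contains a convex combination $G$ of the $g_\sigma$. By \eqref{eq:dim}, the kernel has dimension at most one. Both $G$ and $g_i$ increase strictly along $\gam_1$, so they are positive multiples of each other in $\cW$. Thus
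\begin{equation}\label{eq:pos}
g_i=\sum_\sigma c_\sigma g_\sigma+\text{const}\quad\text{on }\cS,\qquad c_\sigma\ge0 .
\end{equation}

\emph{Step 2: differentiation.} Fix $t\in[-1,1]$. Put $\z=\gam_1(t)$, $\v=\gam_1'(t)$, and
\[
\mu_\sigma=\frac{c_\sigma k_\sigma'(\a_\sigma^\T\z)}{k_i'(\a_i^\T\z)}\ge0,\qquad
\nu_j=\frac{k_j''(\a_j^\T\z)}{k_j'(\a_j^\T\z)},\qquad
\bm\xi=\a_i-\sum_\sigma\mu_\sigma\a_\sigma .
\]
Differentiate \eqref{eq:pos} once and twice along $\gam_1$, and divide by $k_i'(\a_i^\T\z)$. This gives
\begin{align}
\a_i^\T\v&=\sum_\sigma\mu_\sigma\,\a_\sigma^\T\v,\label{eq:d1}\\
\nu_i(\a_i^\T\v)^2&=\sum_\sigma\mu_\sigma\nu_\sigma(\a_\sigma^\T\v)^2-\bm\xi^\T\gam_1''(t).\label{eq:d2}
\end{align}
Here $\a_i^\T\v=1+O(\eta)$ and $\a_\sigma^\T\v=\theta+O(\eta)$. Since the $\mu_\sigma$ are nonnegative, \eqref{eq:d1} yields $\sum_\sigma\mu_\sigma=1/\theta+O(\eta)$. The sum in \eqref{eq:d2} is therefore at most $(\theta+O(\eta))\delta$ in absolute value. It also follows that $\|\bm\xi\|_2\le C$.

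\emph{Step 3: the curvature term.} We claim that $\|\bm\xi\|_2\le C\delta$. This is clear if $\delta\ge1$, so let $\delta<1$. For a selected row $j$, the function $\log k_j'$ varies by at most $3\delta$ on $I_j$. For $\p,\q\in\cC$, the mean value theorem gives
\[
g_j(\q)-g_j(\p)=k_j'(\a_j^\T\z)(1+\epsilon_j)\,\a_j^\T(\q-\p),\qquad|\epsilon_j|\le e^{3\delta}-1\le20\delta .
\]
Insert this into \eqref{eq:pos} and divide by $k_i'(\a_i^\T\z)$. As $\sum_\sigma\mu_\sigma\le C$, we obtain $|\bm\xi^\T(\q-\p)|\le C\delta$. Now take $\p=\gam_1(0)$, and let $\q$ run through $\gam_1(1),\q_2,\dots,\q_d$. The differences $\q-\p$ are within $O(\eta)$ of the fixed basis
\[
\e_1,\qquad \e_2+2\e_3,\qquad 2\e_3,\qquad \e_3+3\e_l\quad(l\ge4).
\]
This proves the claim.

\emph{Step 4: conclusion.} Since $\|\gam_1''\|_2=O(\eta)$, equation \eqref{eq:d2} gives
\[
|\nu_i|\le(\theta+O(\eta))\delta\le\delta/2 .
\]
As $t$ varies, $\a_i^\T\z$ covers $I_i$. The same bound holds for type 2 by symmetry. Hence $\delta\le\delta/2$, so $\delta=0$.

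Each selected $k_j$ is thus affine and nonconstant on $I_j$. The selected rows span $\R^d$, so suitable linear combinations $h_1,\dots,h_d$ of the $g_j$ and the constant function agree with the coordinate functions on $\cC$. Since $\cC$ affinely spans $\R^d$, they are independent in $\cW$. By \eqref{eq:dim} they form a basis, which is \eqref{eq:core}. $\blacksquare$

\medskip
\textbf{\emph{Proof of Lemma~\ref{lem:star}:}}
Apply affine changes to the outputs so that $k_j(0)=0$ and $k_j'(0)=1$ for all $j$. Map $g\in\cW$ to the vector of its one-sided derivatives at $\bm0$ along $\e_1,\dots,\e_d$. This map sends $g_j$ to $\a_j$. If the reduced rows span $\R^d$, it is bijective by \eqref{eq:dim}. Let $h_l$ be the preimage of $\e_l$, normalized by $h_l(\bm0)=0$. Then
\begin{equation}\label{eq:star}
g_j=\a_j^\T\h\quad\text{on }\cS,\qquad\forall j\in[M].
\end{equation}

For $m\in\{1,2\}$ and a small $\theta>0$, call the $d$ vectors $\e_m+\theta(\one+\e_l)$, $l\in[d]$, the rows of type $m$. They form the matrix $\theta\bm I+\one(\e_m+\theta\one)^\T$, whose inverse is
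\[
\frac1\theta\left(\bm I-\frac{\one(\e_m+\theta\one)^\T}{1+(d+1)\theta}\right).
\]
Take as open sets small neighborhoods of these $2d$ vectors, and select a row in each. A selected row $\a_i$ of type $m$ has positive entries. Its $m$th entry $a_{im}$ exceeds 1, and the others are at most $3\theta$. It can be written as $\sum_jc_{ij}\a_j$ over the selected rows of the other type, with $\sum_j|c_{ij}|\le C/\theta$ and $C$ depending only on $d$.

By \eqref{eq:star}, $g_i=\sum_jc_{ij}g_j$. Differentiating twice along $t\e_m$ gives
\[
k_i''(ta_{im})\,a_{im}^2=\sum_jc_{ij}\,k_j''(ta_{jm})\,a_{jm}^2 .
\]
Let $\delta$ be the largest value of $|k_j''|$ on $\a_j^\T\cC$ over the selected rows. Since $ta_{im}$ covers $\a_i^\T\cC$, we get $\delta\le9C\theta\delta$. For small $\theta$ this forces $\delta=0$. The selected $k_j$ are then the identity on $\a_j^\T\cC$, and \eqref{eq:star} gives $\h(\z)=\z$ on $\cC$. $\blacksquare$

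\medskip
\textbf{\emph{Proof of Theorem~\ref{thm:main}:}}
The map from rows to reduced rows is linear and onto, with kernel $\R\one$. So, for a nonempty open set $O\subseteq\R^d$, the rows in $(0,1)^r$ whose reduced row has a nonzero multiple in $O$ form an open set. This set is nonempty, as it contains points near $\one/2$. It therefore suffices to prescribe finitely many open sets of reduced rows.

\emph{Step 1: a core in setting (a).} Suppose first that $\cS$ contains arcs $\bm c_1,\bm c_2$ with skew tangent lines at $\z_m=\bm c_m(0)$. Skewness is an open condition, so we may assume that $0$ is an interior parameter. The vectors $\bm c_1'(0)$, $\bm c_2'(0)$ and $\z_2-\z_1$ are independent. Take $\bm o=(\z_1+\z_2)/2$ as the origin. By (A2), there are $\z_4,\dots,\z_d\in\cS$ such that
\[
\ell\,\bm c_1'(0),\quad \ell\,\bm c_2'(0),\quad \frac{\z_2-\z_1}{2},\quad \frac{\z_4-\bm o}{3},\ \dots,\ \frac{\z_d-\bm o}{3}
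\]
is a basis for every $\ell>0$. Use it to define the coordinates, and put $\gam_m(t)=\bm c_m(\ell t)$ for $|t|\le1$. In the old coordinates, $\gam_m$ differs from $\z_m+t\ell\bm c_m'(0)$ by $O(\ell^2)$ in $C^2$ norm. The change of coordinates magnifies this by $O(1/\ell)$. For small $\ell$, the set $\cS$ thus contains a core as in Lemma~\ref{lem:skew}.

If there are no such arcs, the connected union in (a) is exceptional by Fact~\ref{fact:lines}. By Fact~\ref{fact:star}, it contains the core of Lemma~\ref{lem:star} in suitable coordinates. In both cases, finitely many open sets of rows guarantee \eqref{eq:core}.

\emph{Step 2: from the core to all of $\cS$.} Fix $\z_0\in\Delta_r$. We find a neighborhood $V$ of $\z_0$ and a nonempty open set $O\subseteq\R^d$, both independent of $\A$ and $\f$, such that every reduced row $\a_j\in O$ satisfies
\begin{equation}\label{eq:ext}
\a_j^\T V\subseteq\a_j^\T\cC,\qquad\text{and}\qquad\bm b_j\text{ is a nonzero multiple of }\a_j .
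\end{equation}

For the star core, choose $\bm n\ne\bm0$ orthogonal to $\z_0$ and $\one$. This is possible since $d\ge3$. The vector $\bm n$ has entries of both signs, so $\bm n^\T\z_0=0$ is interior to $\bm n^\T\cC$. Small neighborhoods $O$ of $\bm n$ and $V$ of $\z_0$ give the first part of \eqref{eq:ext}. Lemma~\ref{lem:star} gives the second.

For the skew core, choose $\bm n=(n_1,n_2,0,\dots,0)^\T$ orthogonal to $\z_0$, with $\max(|n_1|,|n_2|)=1$. By symmetry, assume $n_1=1$. If $\a_j$ is close to $\bm n$ and $V$ is small, then $\a_j^\T\Gamma_1\supseteq[-3/4,3/4]$. This interval contains $\a_j^\T V$, as well as the values of $\a_j^\T\z$ at the $d-1$ points
\[
\gam_2(0),\quad\gam_2(1/2),\quad3\e_4,\ \dots,\ 3\e_d .
\]
Join each of these points to a point of $\Gamma_1$ with the same value. The resulting chords are orthogonal to $\a_j$. They are independent, because after their first coordinates are set to zero they are within $O(\eta)$ of $2\e_3$, $2\e_3+\e_2/2$ and $\e_3+3\e_l$. The function $g_j$ takes equal values at the two ends of each chord, so by \eqref{eq:core} the chords are also orthogonal to $\bm b_j$. Hence $\bm b_j$ is a multiple of $\a_j$. It is nonzero because $g_j$ is not constant on $\Gamma_1$. This proves \eqref{eq:ext}.

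Now let $\z\in\cS\cap V$ and $\a_j\in O$. Choose $\p\in\cC$ with $\a_j^\T\p=\a_j^\T\z$. Then $g_j(\z)=g_j(\p)$, so \eqref{eq:core} and \eqref{eq:ext} give
\[
\a_j^\T\h(\z)=\a_j^\T\h(\p)=\a_j^\T\p=\a_j^\T\z .
\]
Prescribe small neighborhoods, inside $O$, of $d$ independent vectors. Rows in these neighborhoods force $\h(\z)=\z$ on $\cS\cap V$. Finitely many sets $V$ cover $\Delta_r$. So finitely many open sets of rows force $\h(\z)=\z$ on all of $\cS$.

By \eqref{eq:core}, the output is then an affine function of $\z$ on $\cS$. This function is injective, since the $\bm b_j$ span $\R^d$. An affine map on the hyperplane $\one^\T\s=1$ is the restriction of a linear map $\B$, and its injectivity is the rank condition in \eqref{eq:goal}. This completes setting (a).

\emph{Step 3: setting (b).} Consider all functions that are analytic near $\Delta_r$ and vanish on $\cS$. Let $\cS^*\supseteq\cS$ be their common zero set in $\Delta_r$. It depends only on $\cS$. By the Noetherian property, finitely many of these functions define it, so it is compact and semianalytic. It is therefore a finite union of connected analytic submanifolds.

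Let $\f$ be an analytic solution of \eqref{eq:crit}. Every relation $\sum_jc_jg_j=\text{const}$ that holds on $\cS$ also holds on $\cS^*$. So $\f$ solves \eqref{eq:crit} with $\cS^*$ in place of $\cS$.

If the submanifolds have two skew tangent lines, then $\cS^*$ falls under setting (a), and we are done. Otherwise $\cS^*$ is exceptional by Fact~\ref{fact:lines}, and so is $\cS$. By hypothesis $\cS$ is then connected. Fact~\ref{fact:star} shows that $\cS$ itself falls under setting (a).

\emph{Step 4: random rows.} Let $p>0$ be the smallest probability of one of the sets $\mathcal U_m$. The probability that some $\mathcal U_m$ contains no row is at most $n(1-p)^M\le ne^{-pM}$. $\blacksquare$

\medskip
\textbf{\emph{Proof of Proposition~\ref{prop:sharp}:}}
It suffices to specify the $k_j$, since we can then set $f_j=k_j\circ\phi_j^{-1}$.

(a) In the coordinates $\z=(s_1+s_2/2,\,s_1)$, the curve is $(t,t^2)$. For $\omega>0$, define the entire function
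\[
E_\omega(x)=2\sum_{n\ge1}\frac{\omega^{2n-2}x^n}{(2n)!}.
\]
If $a_{j2}\ne0$, put $\tau_j=-a_{j1}/(2a_{j2})$ and $k_j(x)=E_\omega(x/a_{j2}+\tau_j^2)$. On the curve,
\[
g_j=E_\omega\big((t-\tau_j)^2\big)=2\omega^{-2}\big(\cosh(\omega(t-\tau_j))-1\big).
\]
If $a_{j2}=0$, put $k_j(x)=e^{\omega x/a_{j1}}$. Since $E_\omega'\to1$ locally uniformly as $\omega\to0$, these functions are admissible for small $\omega$. Every $g_j$ lies in the span of $1,e^{\omega t},e^{-\omega t}$, so $\dim\cW\le2$. No $g_j$ is a polynomial in $t$.

(b) Let the segments be $\bm w_l+t\v$ for $l\in[d]$, and assume that $\a_j^\T\v\ne0$ for all $j$. Put $k_j(x)=\exp(x/\a_j^\T\v)$. On each segment, $g_j$ is a positive multiple of $e^t$. So $\dim\cW\le d$, and $g_j$ is not affine.

For a finite set, assume that each row takes distinct values on it. Choose an affine basis in $\cS$ and a further point $\z_*\in\cS$. Let $P_j$ be a polynomial that equals 1 at $\a_j^\T\z_*$ and 0 on the rest of $\a_j^\T\cS$. For small $\epsilon>0$, the functions $k_j(x)=x+\epsilon(\a_j^\T\a_1)P_j(x)$ are admissible. They give $g_j=\a_j^\T\h$, where $\h$ moves $\z_*$ by $\epsilon\a_1$ and fixes the other points. So $\dim\cW\le d$, and $g_1$ is not affine.

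(c) For a strictly increasing row, the Bernstein polynomial $P_j(t)=\bm\alpha_j^\T\s(t)$ has positive derivative on $[0,1]$, and it maps $[0,1]$ onto $J_j$. Take $k_j=\exp\circ P_j^{-1}$. Then every output equals $e^t$.

For the last claim, use the coordinates of Lemma~\ref{lem:star} and take $k_j(x)=x^3$. Then $g_j(t\e_l)=a_{jl}^3t^3$. So $\dim\cW\le d$, and $g_j$ is not affine. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem~\ref{thm:sparse}:}}
Let the vertex be $\e_r$, and take $\z=(s_1,\dots,s_d)$. The edges form the star core $\cC$, and $a_{jl}=A_{jl}-A_{jr}$. Almost surely the reduced rows span $\R^d$, so \eqref{eq:star} holds after normalization. Put $\psi_j(x)=k_j(x)-x$ and $\u_l(t)=\h(t\e_l)-t\e_l$. Then
\begin{equation}\label{eq:u}
\a_j^\T\u_l(t)=\psi_j(ta_{jl}),\qquad \psi_j(x)=O(x^2).
\end{equation}
The set $\a_j^\T\cC$ is the whole domain of $k_j$, so it suffices to show that all $\u_l$ vanish. For $d$ below any fixed bound, this follows from Lemma~\ref{lem:star} with the stated probability, after adjusting $c$ and $C$. We may therefore assume that $d$ is large in terms of an absolute constant $\theta\le1/4$, chosen below. The constants in the following displays do not depend on $\theta$.

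Let $\|\u\|_*^2=\|\u\|_2^2+(\one^\T\u)^2$. The standard norm bound for the centered matrix $\A-\frac12\one\one^\T$ \cite[Ch.~4]{vershynin} gives, with probability at least $1-2e^{-M}$,
\begin{equation}\label{eq:upper}
\sum_j(\a_j^\T\u)^2\le CM\|\u\|_*^2\qquad\forall\u .
\end{equation}

Call a reduced row \emph{good} if at least $d/20$ entries exceed $1/4$, at least $d/20$ entries are below $-1/4$, and at most $3\theta d$ entries lie in $[-\theta,\theta]$. Fix $j$ and $l$. Condition on the event that $A_{jr}\in[1/3,2/3]$ and $|a_{jl}|\le\theta$, which has probability $2\theta/3$. Given $A_{jr}$, each other entry falls into the three ranges with probabilities at least $1/12$, at least $1/12$, and exactly $2\theta$. For large $d$, the row is thus good with conditional probability at least $31/32$.

Under the same conditioning,
\[
\a_j^\T\u=u_la_{jl}+\sum_{m\ne l}u_mA_{jm}-A_{jr}\sum_{m\ne l}u_m
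\]
is a sum of independent uniform variables, with variance $\varsigma^2\ge c\theta^2\|\u\|_*^2$. It is symmetric about its mean, and its fourth central moment is at most $3\varsigma^4$. By the Paley--Zygmund inequality, $|\a_j^\T\u|\ge\varsigma/2$ with conditional probability at least $3/32$. So, with probability at least $\theta/24$, a row is good, has $|a_{jl}|\le\theta$, and satisfies $|\a_j^\T\u|\ge c\theta\|\u\|_*$.

For fixed $l$, these events form a class of VC dimension $O(d)$ as $\u$ varies. Let $M\ge Cd/\theta^2$. By the uniform law of large numbers \cite[Ch.~8]{vershynin} and the bounded differences inequality, with probability at least $1-de^{-c\theta^2M}$ there are $\theta M/48$ such rows for every $l$ and $\u$. Hence
\begin{equation}\label{eq:lower}
\sum_{j\text{ good},\ |a_{jl}|\le\theta}(\a_j^\T\u)^2\ge c\theta^3M\|\u\|_*^2\qquad\forall l,\u .
\end{equation}

By \eqref{eq:u}, the quantities
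\[
U=\sum_l\int_0^1\frac{\|\u_l(t)\|_*^2}{t^4}\,dt,\qquad
E=\sum_{j\text{ good}}\int_{-1/4}^{1/4}\frac{\psi_j(x)^2}{x^4}\,dx
\]
are finite. Put $\u=\u_l(t)$ in \eqref{eq:lower} and \eqref{eq:upper}, integrate against $t^{-4}dt$, and sum over $l$. We have $\int_0^1\psi_j(ta)^2t^{-4}dt=a^3\int_0^a\psi_j(x)^2x^{-4}dx$, so the definition of a good row gives
\[
c\theta^3MU\le\theta^3\cdot3\theta d\,E,\qquad\quad \frac{d}{20}\,4^{-3}E\le CMU .
\]
Thus $U\le C\theta U$. For a small absolute $\theta$, this forces $U=0$. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem~\ref{thm:time}:}}
Fix any $d+1$ channels, and number them $1,\dots,d+1$. Rescale their reduced rows so that $\sum_j\a_j=\bm0$. Up to a factor, this is their only linear relation. Define $\v_i$ by $\a_i^\T\v_i=1$ and $\a_j^\T\v_i=-1/d$ for $j\ne i$. The matrix $(\a_j^\T\v_i)_{i,j\le d}$ has eigenvalues $1/d$ and $1+1/d$, so $\v_1,\dots,\v_d$ is a basis.

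Enlarge $K$ to a convex body in $\mathrm{int}\,\Delta_r$ with $C^1$ boundary, and put $I_j=\a_j^\T K$. For each $i$ and $x\in I_i$, there is $\z\in K$ with $\a_i^\T\z=x$ and $\a_j^\T\z\in\mathrm{int}\,I_j$ for all $j\ne i$. Indeed, for interior $x$ we can take $\z\in\mathrm{int}\,K$. For an endpoint $x$, the supporting hyperplane at $\z$ is unique, and no $\a_j$ with $j\ne i$ is parallel to $\a_i$.

Draw a short segment in direction $\v_i$ through each such $\z$, keeping it in $\mathrm{int}\,\Delta_r$ and keeping its other projections in $\mathrm{int}\,I_j$. The interiors of the $i$th projections of finitely many of these segments cover $I_i$. Do this for every $i$ and every choice of $d+1$ channels. Join all the segments into one $C^2$ path in $\mathrm{int}\,\Delta_r$ that traverses each with its velocity $\v_i$.

Let $\eta>0$. Every path $\gam$ close enough to this one in $C^2$ has the following property. For each $i$ and $x\in I_i$, there is a time $t$ with
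\begin{equation}\label{eq:times}
\a_i^\T\gam(t)=x,\qquad\a_j^\T\gam(t)\in I_j\ \ \forall j,\qquad\|\gam'(t)-\v_i\|_2\le\eta,\qquad\|\gam''(t)\|_2\le\eta .
\end{equation}
Let $\mathcal G$ be such an open neighborhood, with time rescaled to $[0,1]$. We keep the original time below.

Suppose that $\cS$ contains the image of such a path. By \eqref{eq:dim}, there is a nontrivial relation $\sum_{j\le d+1}c_jg_j=\text{const}$ on $\cS$. Put
\[
\psi_j=c_jk_j,\qquad\delta=\max_j\max_{I_j}|\psi_j''|,\qquad\bm\xi(t)=\sum_j\psi_j'(\a_j^\T\gam(t))\,\a_j .
\]
Differentiating the relation once gives $\bm\xi(t)^\T\gam'(t)=0$. Over the times in \eqref{eq:times}, $\bm\xi$ varies by at most $C\delta$, where $C$ depends only on $\A$ and $K$. These times include some at which $\gam'$ is within $\eta$ of each of $\v_1,\dots,\v_d$. Hence $\|\bm\xi(t)\|_2\le C\delta$ at all of them. Differentiating again gives
\[
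\sum_j\psi_j''(\a_j^\T\gam)(\a_j^\T\gam')^2+\bm\xi^\T\gam''=0 .
\]
By \eqref{eq:times}, it follows that $|\psi_i''(x)|\le(1/d+C\eta)\delta$ for all $i$ and $x\in I_i$. Since $d\ge2$, a small $\eta$ forces $\delta=0$, and then $\bm\xi=\bm0$ at these times.

So the $\psi_j$ are affine on $I_j$, and they all have the same slope. This slope is nonzero, since some $c_j\ne0$ and $k_j'$ does not vanish. Therefore every $c_j$ is nonzero, and every $k_j$ is affine on $I_j$. $\blacksquare$

\end{document}
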